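# The Secant Order Is Optimal for Deterministic First-Order Minimization with a Lipschitz Hessian Exactly up to Three Degrees of Freedom

Claude

*Autonomous unpublished manuscript*

## Abstract

We study how fast a deterministic method can converge to a regular solution of an equality constrained problem with Lipschitz second derivatives, when each iteration receives one value and one gradient of the objective. The constraints are given explicitly and their evaluations are not counted. Let $d$ be the number of degrees of freedom, and write the supremum of the local R-orders of all such methods as the root $t>1$ of $t^{d-c_d}(t-1)=1$. The classical secant order corresponds to $c_d=0$. We prove that $c_1=c_2=c_3=0$, that $0<c_d<1$ for every $d\ge4$, and that $c_d\to1/2$. The faster methods use only gradients, positive definite matrices and Gram-Schmidt conjugation. The exact value of $c_d$ for $d\ge4$ is not determined.

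Key words: Quasi-Newton methods, Constrained optimization, Order of convergence, Lower bounds.

## 1 Introduction

Let $x_*\in R^n$ be a local solution of the problem

$$\text{minimize } f(x)\quad\text{subject to } h_i(x)=0,\quad 1\le i\le r, \tag{1}$$

where $0\le r<n$. We assume the following:

1) $f$ and the $h_i$ have Lipschitz second derivatives near $x_*$;

2) the gradients $\nabla h_i(x_*)$ are linearly independent;

3) $\nabla_xL(x_*,\lambda_*)=0$ for some $\lambda_*$, where $L(x,\lambda)=f(x)+\sum_i\lambda^ih_i(x)$;

4) $\nabla^2_{xx}L(x_*,\lambda_*)$ is positive definite on the null space of $\nabla h(x_*)$.

Newton's method for (1) converges quadratically, but it needs second derivatives and its subproblems may be nonconvex. Variable metric methods avoid both defects (see [1]). Moraru [2], following [3], builds positive definite matrices by Gram-Schmidt conjugation of gradient differences with prescribed increments, and obtains a two-step superlinear rate. The question behind this work is how much speed can be kept without the Hessian.

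Put $d=n-r$. The classical benchmark is the root $\tau_d>1$ of

$$t^d(t-1)=1 .$$

It is the order of the secant method for $d$ equations when the iterates stay in general position [4–6]. Estimates of this kind for variable metric methods with line searches are in [7]. The explicit superlinear rates of [8] give no order above one, and the Q-order of BFGS can equal one [9]. Optimal orders are known in one variable [10]. For systems of equations, efficiency and maximal order were studied in [11–13]. In minimization, however, a method can also use function values and the symmetry of the Hessian. We know of no earlier result deciding whether the secant order is optimal under conditions 1)–4).

We count only evaluations of the objective. By 2), the variables split as $x=(u,w)$ with $u\in R^d$, so that near $x_*$ the constraints read $w=w(u)$. The function $\varphi(u)=f(u,w(u))$ has a Lipschitz Hessian that is positive definite at $u_*$, and one gradient of $f$ gives one gradient of $\varphi$. Conversely, every such $\varphi$ arises from the objective $f(u,w)=\varphi(u)$, for which infeasible points give no further information. It is therefore enough to consider $\varphi$.

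Let $\mathcal F_M$ consist of the functions $\varphi$ with a stationary point $u_*$ such that, in the ball of radius $1/M$ about $u_*$, the Hessian lies between $M^{-1}I$ and $MI$ and has Lipschitz constant $M$. A *method* is any deterministic rule that chooses the next point from the starting point and all values and gradients received so far. It may depend on $M$, and its memory and arithmetic are unrestricted.

A method has *order at least* $\rho$ if for every $M$ there is $\delta>0$ with the following property. For every $\varphi\in\mathcal F_M$, every starting point within $\delta$ of $u_*$ and every $t\in(1,\rho)$, the evaluation points satisfy $\|u_k-u_*\|\le\exp(-t^k)$ for all large $k$. Let $\rho_d$ be the supremum of these orders over all methods, and define $c_d$ by $\rho_d^{\,d-c_d}(\rho_d-1)=1$.

**Theorem.** *Let $\sigma_d$ be the root in $(1,2)$ of $2t^{d+1}(t-1)=2t^2-t+1$.*

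*(a) If $d\le3$, then $\rho_d=\tau_d$, and this order is attained.*

*(b) If $d\ge4$, then $\tau_d<\rho_d\le\sigma_d<\tau_{d-1}$.*

*(c) $c_d\to1/2$ as $d\to\infty$.*

*The bounds on $\rho_d$ from above hold in the following form. Put $\rho=\tau_d$ for $d\le3$ and $\rho=\sigma_d$ for $d\ge4$. For every method, starting point and $\delta\in(0,1/2]$ there is $\varphi\in C^3(R^d)$ with $\|\nabla^2\varphi-I\|+\|\nabla^3\varphi\|\le\delta$ everywhere, whose minimizer is within $\delta$ of the starting point, such that*

$$\|u_k-u_*\|\ge\exp(-C\rho^k)\quad\text{for all }k,\qquad C=C(d,\delta). \tag{2}$$

Thus $1.4655\ldots$ and $1.3802\ldots$ are the exact limits for two and three degrees of freedom. For large $d$, the best method is as fast as a secant method with half a variable less. The gain is numerically small; for example, $1.3247<\rho_4<1.36$. The theorem says nothing about randomized methods or smoother classes of functions.

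The mechanism is as follows. By symmetry of the Hessian, the error of a secant step is almost parallel to the one direction conjugate to the preceding $d-1$ steps. A method can therefore steer its next step close to the span of earlier ones. This lowers the error at once and raises it later. From $d=4$ on, such alignments reproduce themselves fast enough to pay for their cost.

Sections 2 and 3 construct the methods. Conjugation with prescribed increments is taken from [2,3], and fitting a symmetric matrix to several secant equations goes back at least to [14]. Sections 4 and 5 prove (2) by a resisting oracle in the sense of [15].

## 2 The method and its properties

Let $v_1,\dots,v_d$ be orthonormal, let $s=\sum s_iv_i$ with $s_d\ne0$, and put $S_i=(s_i^2+\dots+s_d^2)^{1/2}$. The Gram-Schmidt process applied to $s,v_1,\dots,v_{d-1}$ gives

$$v_1'=\frac{s}{S_1},\qquad v_{i+1}'=\frac{S_{i+1}}{S_i}\,v_i-\frac{s_i}{S_iS_{i+1}}\sum_{j>i}s_jv_j,\quad 1\le i<d. \tag{3}$$

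A *schedule* is an array of numbers $P_{k,i}\ge0$, with $k\in Z$ and $1\le i\le d$. We associate with it

$$N_{k,i}=\min_{j\ge i}P_{k,j},\qquad b_k=P_{k,0}=N_{k,0}=N_{k,1},\qquad \beta_k=\max_iP_{k,i}-b_k,$$

$$y_{k,i}=N_{k,i+1}-N_{k,i},\qquad \mu_{k+1,1}=b_k,\qquad \mu_{k+1,i+1}=\mu_{k,i}-y_{k,i}.$$

On a logarithmic scale, $P_{k,i}$ will measure the $i$-th coordinate of the gradient in a Gram-Schmidt basis, and $\mu_{k,i}$ the accuracy of the approximating matrix on the $i$-th basis vector.

The schedule is *admissible* if there is $\nu\in(0,1]$ such that the following hold for all $k\ge-1$. For $0\le i<d$,

$$P_{k+1,i+1}\le P_{k,i}+\mu_{k,d}+2N_{k,d}-N_{k,i}-N_{k,i+1}. \tag{4}$$

For $1\le i<d$,

$$\mu_{k,i}-\mu_{k,i+1}\ge y_{k,i},\qquad \mu_{k,i}+2N_{k,i}\ge\mu_{k,d}+2N_{k,d},\qquad P_{k+1,i+1}\le\mu_{k,i}+N_{k,i+1}. \tag{5}$$

Finally,

$$\beta_k+\beta_{k+1}+\nu\le\min\{\mu_{k,d},\ b_{k+1}-b_k,\ 2b_k-b_{k+1}\}. \tag{6}$$

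Put $\eta_{k,i}=\exp(-a(P_{k,i}+1))$, where $a$ is fixed below. Write $g_k=\nabla\varphi(u_k)$ and $e_k=g_k-g_{k+1}$. Iteration $k\ge d$ has three steps.

1) Find a vector $\hat u_k$ and a symmetric matrix $W_k$ that minimize
$$\sum_{j=k-d}^k\|u_j-\hat u_k-W_kg_j\|^2/\|g_j\|^4 .$$

2) Orthonormalize $g_k,e_{k-1},\dots,e_{k-d+1}$ in the scalar product with matrix $W_k$, obtaining $\hat v_1,\dots,\hat v_d$.

3) Put $u_{k+1}=\hat u_k+\sum_i\eta_{k+1,i}W_k\hat v_i$.

The directions $W_k\hat v_i$ are conjugate with respect to $A_k=W_k^{-1}$, and $u_{k+1}$ minimizes a quadratic function with matrix $A_k$.

To start, let $\gamma_0>0$ be the norm of the gradient at the starting point. For $-1\le k<d$ omit step 1. Instead let $\hat u_k$ be the starting point, and let $W_k$ be the inverse of the symmetrized difference Hessian there, with increments $\gamma_0$. Take the coordinate vectors for $e_{-1},\dots,e_{-d}$, and put $g_{-1}=e_{-1}$. Choose $a$ so that the least $\eta_{k,i}$ with $0\le k\le d$ equals $\sqrt{\gamma_0}$. Then $a\to\infty$ as the starting point tends to $u_*$.

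**Lemma 1.** *Let the schedule be admissible and $\varphi\in\mathcal F_M$. If the starting point is close enough to $u_*$, in terms of $M$ and the schedule, then all $W_k$ are positive definite and $\|u_k-u_*\|\le C\exp(-ab_k)$.*

*Proof.* The signs $O$, $\lesssim$ and $\asymp$ hide constants that depend only on $d$ and $M$. After a linear change of variables $\nabla^2\varphi(u_*)=I$, so that

$$u_j-u_*=g_j+O(\|g_j\|^2). \tag{7}$$

This only replaces the norms in step 1 by equivalent ones.

Let $v_1^k,\dots,v_d^k$ be the Euclidean orthonormalization of $e_{k-1},\dots,e_{k-d}$. We prove by induction on $k$ that the coordinates of $g_k$ in this basis lie in $[\eta_{k,i}/2,2\eta_{k,i}]$. We also prove that, for $0\le j<k$, the coordinates of $e_j$ in the basis $v^j$ lie in $[\eta_{j,i}/4,4\eta_{j,i}]$. For both $g_j$ and $e_j$, the tails of the coordinates in $v^j$ then satisfy $S_i\asymp\exp(-a(N_{j,i}+1))$.

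Put $\varepsilon_{k,i}=\exp(-a(\mu_{k,i}+1))$. By (5), both $\varepsilon_{k,i}$ and, up to constants, $\varepsilon_{k,i}S_i$ are nondecreasing in $i$. We first show that, for $k\ge i$ and any matrix $E$,

$$\|Ee_j\|\lesssim\|g_j\|^2\ \ (k-i\le j<k)\quad\Longrightarrow\quad\|Ev_i^k\|\lesssim\varepsilon_{k,i}. \tag{8}$$

For $i=1$ this is immediate. Suppose it holds up to $i$, and write $e_{k-1}=\sum s_jv_j^{k-1}$. Then

$$\Big\|E\sum_{j>i}s_jv_j^{k-1}\Big\|\lesssim\|g_{k-1}\|^2+\sum_{j\le i}\varepsilon_{k-1,j}|s_j|\lesssim\varepsilon_{k-1,i}S_i .$$

By (3), $\|Ev^k_{i+1}\|\lesssim\varepsilon_{k-1,i}S_i/S_{i+1}\asymp\varepsilon_{k,i+1}$. This proves (8). The induction has only $d$ stages, so its constants do not depend on $k$.

Now let $k\ge d$, and put $E=W_k-I$ and $\Delta=\hat u_k-u_*$. By (7) the pair $(u_*,I)$ gives a bounded value in step 1. Hence $\|\Delta+Eg_j\|\lesssim\|g_j\|^2$ for $k-d\le j\le k$. By subtraction, $E$ satisfies the hypothesis of (8). *Since $E$ is symmetric*,

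$$|(v_i^k)^TEv_j^k|\lesssim\varepsilon_{k,\min(i,j)} .$$

In particular $\|E\|\lesssim\varepsilon_{k,d}\le e^{-a}$, so $W_k$ is positive definite.

Let $p_i$ and $S_i$ be the coordinates and tails of $g_k$ in $v^k$. The last estimate gives $|(v_i^k)^TEg_k|\lesssim\varepsilon_{k,i}S_i$. Let $\tilde v$ be the basis (3) formed from $v^k$ with $s=g_k$. The second inequality in (5) gives $\varepsilon_{k,j}S_j^2\lesssim\varepsilon_{k,d}S_d^2$, and therefore

$$|\tilde v_1^TEg_k|\lesssim\frac{\varepsilon_{k,d}S_d^2}{S_1},\qquad|\tilde v_{i+1}^TEg_k|\lesssim\varepsilon_{k,i}S_{i+1}+\frac{p_i\,\varepsilon_{k,d}S_d^2}{S_iS_{i+1}} .$$

By (4) and the third inequality in (5), $|\tilde v_i^TEg_k|\lesssim e^{-a}\eta_{k+1,i}$ for every $i$.

The bases $\hat v$ and $\tilde v$ come from the same ordered vectors, so $\hat v_i=\tilde v_i+O(\|E\|)$. Consequently

$$u_{k+1}-u_*=\sum_i\eta_{k+1,i}\tilde v_i-Eg_k+O\big(\|g_k\|^2+\varepsilon_{k,d}\max_i\eta_{k+1,i}\big).$$

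By (6), the remainder here and the remainder in (7) for $j=k+1$ are $O(e^{-a}\min_i\eta_{k+1,i})$. Thus

$$\tilde v_i^Tg_{k+1}=\eta_{k+1,i}\,(1+O(e^{-a})). \tag{9}$$

For $-1\le k<d$ we have $\|\Delta\|+\|E\|\lesssim\gamma_0\le e^{-a}\eta_{k+1,i}$, so (9) holds again. For $k=-1$ we have $\tilde v=v^0$, and this starts the induction.

For $k\ge0$, (6) gives $\|g_{k+1}\|\lesssim e^{-a\nu}\min_ip_i$. So the coordinates of $e_k$ in $v^k$ are $p_i(1+O(e^{-a\nu}))$, and (3) gives $v_i^{k+1}=\tilde v_i+O(\|g_{k+1}\|/p_d)$. Again by (6), $\|g_{k+1}\|^2/p_d\lesssim e^{-a\nu}\min_i\eta_{k+1,i}$. Hence (9) holds for the basis $v^{k+1}$ with relative error $O(e^{-a\nu})$. For large $a$ this closes the induction, and the lemma is proved.

*Remark.* The proof uses the vectors $g_j$ only through (7), so the iterates of problem (1) need be feasible only to second order. By (6), $\|g_k\|^4\lesssim\|g_{k+1}\|^2$. After the start, a linear predictor and two corrections with the previous constraint Jacobian therefore suffice. An iteration then costs one gradient of $f$, one Jacobian of $h$ and two values of $h$.

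## 3 Description of the quasi-Newton algorithms

By Lemma 1, an admissible schedule with $b_k\asymp\rho^k$ gives a method of order at least $\rho$.

The first schedule is $P_{k,i}=\tau_d^k$. Here $y_{k,i}=\beta_k=0$ and $\mu_{k,i}=\tau_d^{k-i}$. Relation (4) is an equality, the inequalities (5) are strict, and (6) holds. This recovers the classical order, so $\rho_d\ge\tau_d$ for every $d$.

**Lemma 2.** *If $d\ge4$, there is an admissible schedule with $b_k\asymp\rho^k$ for some $\rho>\tau_d$.*

*Proof.* Since $\tau_d^2\le\tau_4^2<1.76$, we may take $\rho>\tau_d$ with $\rho^2\le9/5$. For even $k$ put $B=\kappa\rho^k$, with $\kappa>0$ fixed below, and define

$$(P_{k,i}-b_k)_i=(0,\dots,0,\tfrac23B,\,0,\,B),\qquad(P_{k+1,i}-b_{k+1})_i=(0,\dots,0,B,\,0,\,\tfrac53B,\,0).$$

The second row needs $d\ge4$. The only nonzero $y$ is $y_{k,d-1}=B$ for even $k$. Hence $\mu_{k,d}=b_{k-d}$ and $\mu_{k+1,d}=b_{k+1-d}-B$. We require

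$$b_{k+1}=b_k+\mu_{k,d}+B,\qquad b_{k+2}=b_{k+1}+\mu_{k+1,d}-\tfrac14(\rho^2-1)B. \tag{10}$$

At the even index $k$, condition (4) says that $P_{k+1,d}\le b_{k+1}$ and that $P_{k+1,i+1}-b_{k+1}\le P_{k,i}-b_k+B$ for $i\le d-2$. Both hold. At the index $k+1$ it reduces to

$$\tfrac23\rho^2\le1+\tfrac14(\rho^2-1),\qquad\rho^2\le\tfrac53+\tfrac14(\rho^2-1),$$

and these hold for $\rho^2\le9/5$.

Equations (10) state that $b_{k+1}-b_k-b_{k-d}$ equals $\kappa\rho^k$ for even $k$, and $-\kappa\rho^k(\rho^2+3)/(4\rho)$ for odd $k$. The mean of the two factors multiplying $\kappa\rho^k$ is

$$\theta=\frac{(\rho-1)(3-\rho)}{8\rho}>0 .$$

So (10) is solved by $b_k=\rho^k(1+(-1)^k\psi)$ with

$$\kappa=\frac{\rho-1-\rho^{-d}}{\theta}>0,\qquad\psi=-\frac{\kappa(1-\theta)}{\rho+1+(-\rho)^{-d}} .$$

The numbers $P_{k,i}/\rho^k$ have period two in $k$ and tend to $1$ as $\rho\downarrow\tau_d$. The inequalities (5) are strict for the first schedule, and the right side of (6) is positive there. So (5) and (6) hold for $\rho$ close to $\tau_d$. The lemma is proved.

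**Lemma 3.** *Let $0<c<1/2$. For all large $d$ there is an admissible schedule with $b_k\asymp\rho^k$, where $\rho^{d-c}(\rho-1)=1$.*

*Proof.* Fix an integer $m$ and $\theta\in(0,1)$ such that $\theta c_*>c$, where

$$L=2m^2+2m+1,\qquad c_*=(m^2-2m-1)/L .$$

The constants below depend only on $m$. As $d\to\infty$ we have $\rho\to1$, and $\rho^{-d}\le\rho-1$.

Divide the indices $k$ into epochs of length $L$. In the epoch beginning at $k_0$ put $\kappa=\theta(\rho-1)\rho^{k_0-d}$. Number the coordinates from the end by *places* $j=d-i$, and write

$$P_{k,d-j}=Q_k+\kappa\omega_j,\qquad\mu^{(j)}=\mu_{k,d-j}.$$

Here $\omega$ is an integer *profile*, depending on $k$, with $\omega_0=0$. Put $\underline\omega_j=\min_{l\le j}\omega_l$, set $\omega_d=\underline\omega_d=\underline\omega_{d-1}$, and define

$$T_j=\omega_j-\underline\omega_j-\underline\omega_{j-1}\ge0,\qquad1\le j\le d .$$

This is a form of Pitman's reflection in the running minimum [16]. We say that $\omega'$ follows $\omega$ with *gain* $\gamma$ if $\omega'_{j-1}+\gamma\le T_j$ for all $j$. In that case (4) holds provided

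$$Q_{k+1}\le Q_k+\mu^{(0)}+\kappa\gamma. \tag{11}$$

*The profiles.* At $k=k_0$ the profile is zero. At $k=k_0+l$, with $1\le l<L$, we take $\omega_j=-1$ for $j\ge d-l$. For $j<d-l$ we use one of two forms:

$$V(s,H):\quad\omega_j=\min\{j,s-1-j\}\ \ (j\le s),\qquad\omega_j=\min\{j-s-1,H\}-1\ \ (j>s);$$

$$U(s,H):\quad\omega_j=\min\{\max(j-s,0),H\}.$$

For $V(s,H)$ we have $T_j=\omega_j$ for $j<s$, $T_s=0$, and $T_j=\omega_j+2$ for $j>s$. For $U(s,H)$ we have $T_j=\omega_j$ for $j<d-l$, $T_{d-l}=0$, and $T_j=1$ for $j>d-l$. Substitution gives the following transitions, with gains written above the arrows:

$$V(2m+1,m)\xrightarrow{1}V(2m-1,m+1)\xrightarrow{1}\cdots\xrightarrow{1}V(3,2m-1)\xrightarrow{0}U(2,2m)\xrightarrow{0}U(1,2m)$$

$$\xrightarrow{0}U(0,2m)\xrightarrow{1}U(0,2m-1)\xrightarrow{1}\cdots\xrightarrow{1}U(0,m+1)\xrightarrow{1}V(2m+1,m).$$

The last transition uses $V(2m+1,m)\le U(0,m)$. This cycle has $2m+2$ steps and total gain $2m-1$. An epoch enters it from the zero profile with gain $-m$ and runs through it $m$ times. The very last transition is replaced by one to the zero profile, with gain $0$.

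*The accuracies.* Each number $\mu^{(j)}$ starts from some $b_{k'}$ and moves one place towards $0$ at every step. It is reduced in only two ways.

- A profile $U$ subtracts $\kappa$ at place $d-l$. Throughout the epoch this affects only the number that started from $b_{k_0}$.
- A profile $V(s,H)$ subtracts $\kappa$ at place $s$. We call a number so reduced *marked*. Each cycle marks $m$ different numbers. They reach place $0$ exactly at the $m$ profiles $U(0,\cdot)$ of the same cycle.

Let $\gamma_l$ be the gain at step $l$ of the epoch. Let $\chi_l=1$ at the profiles $U(0,\cdot)$ and $\chi_l=0$ otherwise. Then $\sum_l(\gamma_l-\chi_l)=m^2-2m-1=c_*L$. Define

$$Q_{k_0+l}=\rho^{k_0+l}+\kappa\sum_{l'<l}(\gamma_{l'}-\chi_{l'}-c_*).$$

The sum vanishes at $l=L$, so consecutive epochs fit together.

We have $\kappa\le(\rho-1)^2\rho^k$. Hence $b_k=\rho^k(1+O((\rho-1)^2))$, and

$$\mu^{(j)}=\rho^{k-d+j}\big(1+O((\rho-1)^2)\big)-\begin{cases}\kappa&\text{if marked,}\\0&\text{otherwise.}\end{cases} \tag{12}$$

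Condition (11) becomes

$$\rho^{k-d}\big(\rho^c-1+O((\rho-1)^2)\big)\le c_*\kappa .$$

This holds for large $d$, because $\rho^c-1\le c(\rho-1)$ and $c<\theta c_*$.

*The remaining conditions.* For large $d$, the first terms on the right of (12) increase by at least $\kappa$ from place to place. So $\mu^{(j)}-\mu^{(j-1)}\ge0$ always, and this difference is at least $\kappa$ if place $j$ is unmarked. A nonzero $y$ equals $\kappa$ and occurs only at an unmarked place. This gives the first inequality in (5).

Next, $\mu^{(j)}-\mu^{(0)}\ge\kappa(j-1)$ always. This improves to $\kappa j$ at the places $j\le s$ of $V(s,H)$ and at all places of $U(0,H)$. The second inequality in (5) follows, since $\underline\omega_j\ge-1$ and $\underline\omega_j=0$ for $j\le2$.

By (4), the third inequality follows from $\kappa(T_j-\underline\omega_{j-1})\le\mu^{(j)}-\mu^{(0)}$. For $V(s,H)$, the number $T_j-\underline\omega_{j-1}$ is at most $j$ when $j\le s$, and at most $j-2$ when $j>s$. For $U(s,H)$ it is at most $\max(j-s,0)$ when $j<d-l$, and at most $2$ otherwise. For the zero profile it is $0$. So the inequality holds in every case.

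Finally $\beta_k=O((\rho-1)^2\rho^k)$, whereas the right side of (6) is of order $(\rho-1)\rho^k$. The lemma is proved.

## 4 Construction of a function that resists a given method

We now show that no method can escape inequalities of the type (4). In the next lemma the numbers $P$, $\mu$ and $y$ are produced by the construction and do not come from a schedule.

**Lemma 4.** *Let a method, a starting point and $\delta\in(0,1/2]$ be given. There are a function $\varphi$ with the regularity and the location of $u_*$ stated in the theorem, and numbers $P_{k,i}$, $\mu_{k,i}\ge0$ $(1\le i\le d)$ and $y_{k,i}\ge0$ $(1\le i<d)$ for $k\ge0$, with the following properties.*

*Put $b_k=\min_iP_{k,i}$. The first $k$ evaluation points are at distance at least $\exp(-b_k-O(k+1))$ from $u_*$, and $P_{0,i},\mu_{0,i}=O(1)$. Omit the index $k$, let a prime denote the index $k+1$, and put $P_0=b$, $y_0=0$. Then, up to terms $O(k+1)$,*

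$$\mu_1'\le b,\qquad\mu_{i+1}'\le\mu_i-y_i\quad(1\le i<d), \tag{13}$$

$$P'_{i+1}\le P_i+\mu_d+y_i+2\sum_{j>i}y_j\quad(0\le i<d), \tag{14}$$

$$P_d'\le\max\{P_{d-1},P_d\}+\mu_d,\qquad P_d'\le P_d+\mu_{d-1}-y_{d-1}\quad(d\ge2), \tag{15}$$

$$P_1'\le2b'-b, \tag{16}$$

*and for each $1\le i<d$,*

$$y_1+\dots+y_i\ \text{ and }\ \min_{j>i}P_j-b\ \text{ are either equal or both at least }b'-b. \tag{17}$$

*The constants depend only on $d$ and $\delta$.*

*Proof.* The letters $c$ and $C$ denote positive constants depending only on $d$. We use an elementary fact: given at most $d+4$ affine functions $\alpha+\alpha't$ on $[0,T]$, there is one $t$ at which all of them satisfy

$$|\alpha+\alpha't|\ge c\,(|\alpha|+|\alpha'|T). \tag{18}$$

Indeed, for small $c$ each function violates (18) on a set of length at most $T/(2d+8)$. Fix also a smooth function $\chi$, supported in the open unit ball and equal to $1$ on the ball of radius $1/2$.

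*The state.* After $k$ answers we keep a smooth function $\varphi_k$ with minimizer $\bar u$, a smooth map $\ell:R^d\to R^d$, a radius $R$, and numbers $0<\varepsilon_1\le\dots\le\varepsilon_d\le1$. Put $p=\ell(\bar u)$ and $K=K_0^{k+1}$, where $K_0=K_0(d)$ is large. We maintain three properties.

1) $\varphi_k$ agrees with all answers given, and $\|\nabla^2\varphi_k-I\|+\|\nabla^3\varphi_k\|\le\delta(1-2^{-k})$.

2) $\ell$ vanishes at all points asked. The open ball $B$ of radius $R$ about $\bar u$ contains none of them. On $B$ the map $\ell$ is affine and $\varphi_k=\text{const}+\frac12\|\ell-p\|^2$.

3) All $p_i\ne0$, $\ 2R\le\|p\|\le KR$, $\ R\le K\varepsilon_1$, and everywhere
$$\|\ell\|,\|\nabla\ell\|\le K,\qquad\|\nabla^2\ell_i\|\le\frac1{\varepsilon_i},\qquad\|\nabla^3\ell_i(u)\|\le\frac1{\varepsilon_i(\|u-\bar u\|+R)} .$$

By 1) and 2), on $B$ the map $\ell$ multiplies distances by a factor between $\sqrt{1/2}$ and $\sqrt{3/2}$.

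Initially $\bar u$ is the starting point, $\varphi_0=\frac12\|u-\bar u\|^2$, $R=\delta/2$, $\ell_i=\chi(u-\bar u)\,((u-\bar u)_i+2R)$, and $\varepsilon_i=c$.

Let the method now ask at a point $z$. Put $s=\ell(z)$. If this is zero, which is possible only for $z\notin B$, let $s$ be any nonzero vector. Let $S_i$ be the tails of $s$, as in (3). Note that $\|s\|\asymp\|p\|$ if $z\in B$.

*Step 1: rotations.* For $i=1,\dots,d-1$ in turn, rotate the components $i$ and $i+1$ of $\ell$, $p$ and $s$ through an angle whose tangent lies in $[0,\varepsilon_i/\varepsilon_{i+1}]$. Such rotations preserve 2), and they worsen the derivative bounds in 3) only by a constant factor. Up to a factor in $[\sqrt{1/2},1]$, the four rotated coordinates of $p$ and $s$ are affine in the tangent. Choose it by (18).

Then no $|p_i|$ decreases by more than a constant factor. The $i$-th rotation does not change $S_i$, and later rotations change neither $S_i$ nor $S_{i+1}$. So in the end

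$$S_{i+1}\ge c\,\frac{\varepsilon_i}{\varepsilon_{i+1}}S_i\quad(1\le i<d),\qquad|s_{d-1}s_d|\ge c\,\frac{\varepsilon_{d-1}}{\varepsilon_d}S_{d-1}^2. \tag{19}$$

For the second inequality, note that both $|s_{d-1}|$ and $|s_d|$ are at least $c\,S_{d-1}\varepsilon_{d-1}/\varepsilon_d$, and one of them is at least $S_{d-1}/\sqrt2$. For $d=1$ this step is empty.

At this moment define

$$P_i=-\ln|p_i|,\qquad\mu_i=-\ln\varepsilon_i,\qquad y_i=\ln(S_i/S_{i+1}).$$

Thus $b=-\ln R+O(k+1)$. The next round of rotations will raise each $P_i'$ by at most $O(1)$ and change $b'$ by $O(1)$. We may therefore ignore it when proving (13)–(17).

*Step 2: the answer.* Put

$$\varphi_{k+1}=\varphi_k+\tfrac t2\,\ell_d^2,\qquad0\le t\le T=c\,\delta\,2^{-k}K^{-2}\varepsilon_d,$$

and answer at $z$ with the value and gradient of $\varphi_{k+1}$. Earlier answers are unchanged, because $\ell_d$ vanishes at the earlier points. Since $\|\ell(u)\|\le K(\|u-\bar u\|+R)$, the second and third derivatives of $\ell_d^2$ are at most $CK^2/\varepsilon_d$. So 1) is preserved.

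Inside $B$, the new minimizer $\bar u'$ is given by $\ell_i=p_i$ for $i<d$ and $\ell_d=p_d/(1+t)$. Hence $\|\bar u'-\bar u\|\le R/16$.

Choose $t$ by (18) for the affine functions

$$n_0(t)=s^Tp-S_1^2-ts_d^2,\qquad n_i(t)=S_{i+1}^2p_i-s_i\sum_{j>i}s_jp_j+ts_d^2p_i\quad(1\le i<d).$$

This gives

$$|n_0|\ge cTs_d^2,\qquad|n_i|\ge cTs_d^2|p_i|,\qquad|n_{d-1}|\ge cT|s_{d-1}s_dp_d|\quad(d\ge2). \tag{20}$$

The last bound follows from $n_{d-1}(0)=s_d^2p_{d-1}-s_{d-1}s_dp_d$ and $T\le1$.

Now multiply $\ell_d$ and $s_d$ by $\sqrt{1+t}$, and divide $p_d$ by this number. Then $p=\ell(\bar u')$, and $\varphi_{k+1}=\text{const}+\frac12\|\ell-p\|^2$ on $B$. All coordinates and tails change by bounded factors.

*Step 3: the new state.* Apply (3) with the functions $\ell_i$ in place of the vectors $v_i$. Call the results $\lambda,\ell_2',\dots,\ell_d'$. They form an orthogonal transform of $\ell$, and $\ell_2',\dots,\ell_d'$ vanish at $z$ and at all earlier points. Their values at $\bar u'$ are

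$$p'_{i+1}=\frac{n_i(t)}{S_iS_{i+1}} .$$

With (20), this proves (14) for $i\ge1$. It also gives

$$|p_d'|\ge cT\max\{|s_dp_{d-1}|,\ |s_{d-1}p_d|\}/S_{d-1}.$$

The first inequality in (15) follows at once, and the second follows by (19).

It remains to define $\ell_1'$. If $z\in B$, put $\lambda_0=\lambda(z)$ and $D=\|z-\bar u'\|$. Then $\lambda(\bar u')-\lambda_0=n_0(t)/S_1\ne0$, so $0<D\le17R/16$. If $z\notin B$, put $\lambda_0=\lambda(\bar u')$ and $D=R$. In both cases set $R'=D/16$ and

$$\ell_1'(u)=\chi\Big(\frac{u-\bar u}R\Big)(\lambda(u)-\lambda_0)\pm\frac{D^2}R\,\chi\Big(\frac{4(u-\bar u')}D\Big).$$

The sign is chosen so that the two terms do not cancel at $\bar u'$. This function is supported in $B$ and vanishes at $z$. Both cutoffs equal $1$ on the ball of radius $R'$ about $\bar u'$. So 2) holds for the new state.

If $z\in B$, then $(\lambda-\lambda_0,\ell_2',\dots,\ell_d')$ is affine on $B$ and vanishes at $z$. This gives $D/\sqrt2\le\|p'\|\le3D$. If $z\notin B$, then $R\le\|p'\|\le(K+1)R$. In both cases $2R'\le\|p'\|\le K_0KR'$, and $b'=-\ln D+O(k+1)$.

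The bound $|p_1'|\ge D^2/R$ gives (16). For $z\in B$, (20) gives $|p_1'|\ge cTR\,s_d^2/S_1^2$. For $z\notin B$ we have $|p_1'|=R$. This proves (14) for $i=0$.

The function $\ell_1'$ satisfies the derivative bounds in 3) with $\varepsilon_1'=cR$. By (3) and (19), $\ell'_{i+1}$ satisfies them with

$$\varepsilon'_{i+1}=c\,\varepsilon_iS_i/S_{i+1}\in[c\,\varepsilon_i,\ \varepsilon_{i+1}].$$

Here we used $\|u-\bar u'\|+R'\le\|u-\bar u\|+R$. To restore the ordering, replace each $\varepsilon_i'$ by $\min_{j\ge i}\varepsilon_j'$. This costs a constant factor for $i\ge2$, and leaves $\varepsilon_1'\ge cR/K$. So (13) holds, and 3) holds with $K_0K$ in place of $K$.

To prove (17), suppose first that $z\notin B$. Then $b'-b=O(k+1)$, and both numbers in (17) are nonnegative. Suppose next that $z\in B$, so that $\|s-p\|\le2D$. If the tails of $s$ and $p$ beyond the index $i$ agree within a factor $2$, the two numbers in (17) differ by $O(1)$. Otherwise $D$ is at least a constant times the larger tail, which is the second alternative.

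*The limit.* The perturbations are summable in $C^3$ on compact sets. So $\varphi_k$ converges to a function $\varphi$ that agrees with every answer and satisfies the required bounds. Since $R'\le R/15$, after the $k$-th answer the minimizer moves by less than $R/2$ in total, where $R$ is the radius at that stage. Thus the first $k$ points are at distance at least $R/2$ from $u_*$. Likewise, $u_*$ is within $\delta$ of the starting point. The lemma is proved.

## 5 The limit of the rate of convergence

We keep the notation of Lemma 4 and omit terms $O(k+1)$. Suppose that a quantity $\Phi$, built from the numbers $P$ and $\mu$, is bounded below by a positive multiple of $b$ and satisfies $\Phi'\le\rho\Phi$ with $\rho>1$. Then $b_k=O(\rho^k)$, and (2) follows.

Put

$$\zeta=\rho^{-d},\qquad G=\sum_{i=1}^d\rho^{i-1-d}\mu_i,\qquad Y=\sum_{i=1}^{d-1}\rho^{i-d}y_i .$$

By (13),

$$G'-\rho G\le\zeta b-\mu_d-Y. \tag{21}$$

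**Lemma 5.** *If $d\le3$, then (2) holds with $\rho=\tau_d$.*

*Proof.* Here $\zeta=\rho-1$. Put $\xi_i=P_i-b$.

For $d=1$ take $\Phi=b+G$. By (14), $b'\le b+\mu_1$, and (21) gives $\Phi'\le\rho\Phi$.

For $d=2$ take $\Phi=\max P_i+G$. We claim that

$$\max P_i'\le\max P_i+\mu_2+\min\{y_1,\xi_2\}.$$

For $P_2'$ this follows from (15). For $P_1'$ it follows from (14) if $y_1=\xi_2$, and from (16) and (17) otherwise. Hence

$$\Phi'-\rho\Phi\le-(\rho-1)\xi_2+(1-\rho^{-1})\xi_2\le0 .$$

Let $d=3$, so that $1.3802<\rho<1.3803$. Take $\Phi=b+G+F(\xi)$, where $F(\xi)$ is the maximum of $\alpha^T\xi$ over the three vectors

$$\alpha=(0.27,\,0.06,\,0.49),\quad(0.27,\,0.13,\,0),\quad(0.04,\,0.36,\,0.19).$$

By (21) we have to prove, for each $\alpha$, that

$$b'-b-\mu_3+\alpha^T\xi'-\rho^{-2}y_1-\rho^{-1}y_2\le\rho F(\xi). \tag{22}$$

Put

$$Y_1=\min\{\xi_2,\xi_3\},\qquad Y_2=\xi_3-Y_1,\qquad J\xi=(\xi_3,\ \xi_1+Y_2,\ \xi_2-Y_1).$$

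The map $J$ preserves the set $\{\xi:\min\xi_i=0\}$. It has period five there, which is a piecewise linear trace of Gauss's pentagramma mirificum (see [17]). We first prove that on this set

$$(1-\rho^{-2})Y_1+(1-\rho^{-1})Y_2+F(J\xi)\le\rho F(\xi). \tag{23}$$

The set consists of five plane cones. Each is spanned by two cyclically adjacent vectors in the following table.

| $\xi$ | $(Y_1,Y_2)$ | $J\xi$ | $F(\xi)$ | left side of (23), at most | right side, at least |
|---|---|---|---|---|---|
| $(0,0,1)$ | $(0,1)$ | $(1,1,0)$ | $0.49$ | $0.6756$ | $0.6762$ |
| $(0,1,1)$ | $(1,0)$ | $(1,0,0)$ | $0.55$ | $0.7452$ | $0.7591$ |
| $(0,1,0)$ | $(0,0)$ | $(0,0,1)$ | $0.36$ | $0.49$ | $0.4968$ |
| $(1,1,0)$ | $(0,0)$ | $(0,1,1)$ | $0.40$ | $0.55$ | $0.5520$ |
| $(1,0,0)$ | $(0,0)$ | $(0,1,0)$ | $0.27$ | $0.36$ | $0.3726$ |

On each cone $Y_1$, $Y_2$ and $J$ are linear. So is $F$, because adjacent vectors share a maximizing $\alpha$. Since $F$ is convex, the table proves (23).

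Now put $\theta_i=y_i-Y_i$ and $\theta_i^-=\min\{\theta_i,0\}$, and define

$$\Delta_0=b'-b-\mu_3-\xi_3,\qquad\Delta_i=P_i'-b-\mu_3-\xi_3-(J\xi)_i .$$

We claim that

$$\Delta_0\le\theta_1^-+\theta_2^-,\qquad\Delta_1\le2(\theta_1^-+\theta_2^-),\qquad\Delta_2\le\theta_1+2\theta_2,\qquad\Delta_3\le\theta_2^-. \tag{24}$$

The bound on $\Delta_2$ is (14). The bound on $\Delta_3$ combines (14) with the first inequality in (15). For the other two bounds, (17) leaves two cases.

- If $\theta_1=\theta_2=0$, then (14) gives $\Delta_i\le0$ for $i=1,2,3$. Since $\min_i(J\xi)_i=0$, also $\Delta_0\le0$.
- Otherwise $b'-b\le\min\{y_1,Y_1\}+\min\{y_2,Y_2\}=\xi_3+\theta_1^-+\theta_2^-$. The two bounds then follow from (16) and $\mu_3\ge0$.

This proves (24).

Write $|\alpha|=\alpha_1+\alpha_2+\alpha_3\le1$. The left side of (22) is at most the left side of (23) plus

$$(1-|\alpha|)\Delta_0+\sum_{i=1}^3\alpha_i\Delta_i-\rho^{-2}\theta_1-\rho^{-1}\theta_2. \tag{25}$$

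Insert (24) into (25). The coefficient of $\theta_1$ is $\alpha_2-\rho^{-2}<0$ when $\theta_1>0$, and $1+\alpha_1-\alpha_3-\rho^{-2}>0$ when $\theta_1<0$. The coefficient of $\theta_2$ is $2\alpha_2-\rho^{-1}\le0.72-0.7244<0$ when $\theta_2>0$, and $1+\alpha_1+\alpha_2-\rho^{-1}>0$ when $\theta_2<0$. So (25) is nonpositive and (22) holds. The lemma is proved.

**Lemma 6.** *If $d\ge2$, then (2) holds with $\rho=\sigma_d$.*

*Proof.* Put $\Pi=(\rho-1)\sum_{i=1}^d\rho^{i-1-d}P_i$. Multiply (14) by $(\rho-1)\rho^{i-d}$ and sum over $i$. The coefficient of $y_j$ in the sum is $(\rho+1)\rho^{j-d}-2\zeta$. Since $P_d\ge b$, we obtain

$$\Pi'-\rho\Pi\le(1-\zeta)\big(\mu_d-(\rho-1)b\big)+(\rho+1)Y .$$

Together with (21), this shows that $\Phi_1=\Pi+(1-\zeta)G$ satisfies

$$\Phi_1'-\rho\Phi_1\le(1-\zeta)(\zeta-\rho+1)\,b+(\rho+\zeta)Y .$$

Next put $\Phi_2=P_d+\sum_{i=1}^{d-1}\rho^{i-d}\mu_i$. By (13) and the second inequality in (15),

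$$\Phi_2'-\rho\Phi_2\le(\rho\zeta-\rho+1)\,b-\rho Y .$$

In $\Phi=\rho\Phi_1+(\rho+\zeta)\Phi_2$ the terms with $Y$ cancel, and

$$\Phi'-\rho\Phi\le\big(\zeta(2\rho^2-\rho+1)-2\rho(\rho-1)\big)\,b .$$

The coefficient of $b$ vanishes at $\rho=\sigma_d$. The lemma is proved.

*Proof of the theorem.* Lemmas 5 and 6 give (2). The functions constructed lie in $\mathcal F_2$, and $\delta$ is arbitrary. So $\rho_d\le\tau_d$ for $d\le3$, and $\rho_d\le\sigma_d$ for $d\ge4$. The first schedule of Section 3 completes (a), and Lemma 2 gives $\rho_d>\tau_d$ for $d\ge4$.

The equation for $\sigma_d$ can be written as

$$2t^{d-1}(t-1)=2-t^{-1}+t^{-2}.$$

On $(1,2)$ the left side increases and the right side decreases and stays below $2$. Hence the root is unique and $\sigma_d<\tau_{d-1}$, which completes (b).

In particular $\rho_d\to1$. The same monotonicity and $\rho_d\le\sigma_d$ give

$$\rho_d^{\,c_d}=\rho_d^{\,d}(\rho_d-1)\le1+\frac{\rho_d-1}2+\frac{(\rho_d-1)^2}{2\rho_d}.$$

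Therefore $\limsup c_d\le1/2$. Lemma 3 gives $\liminf c_d\ge1/2$. This proves (c).
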